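# The Hardest Pairing: Randomization Inference for Matched Pairs at Every Cutpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary outcome is often a score compared with a cutpoint. Wilson (2026) found the worst case for inference about the attributable effect in $S$ matched pairs at one fixed cutpoint. We find the worst case for all cutpoints at once. Rank the $2S$ units by their responses under control. For every integer $t\ge\sqrt{5(S+2)}$, the chance of a prediction error of at least $t$ at some cutpoint is largest when rank $j$ is paired with rank $S+j$. This holds in finite samples, with no assumption on the responses or the effects, and some lower limit on $t$ is necessary. The worst-case probability has a closed form, which in large samples is close to $8/3$ times a Gaussian tail. The resulting 95% simultaneous band has half-width about $2.35\sqrt S$, and this constant cannot be lowered. Under Rosenbaum's $\Gamma$-model with $\Gamma>1$, we give a band that is valid in finite samples and asymptotically sharp at every level.

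## 1. Introduction

The successes counted in a matched-pair study are often created by the analyst, who decides how high a score must be to count. Readers may prefer another cutpoint, and the analyst may have looked at several. Inference that holds at every cutpoint answers both concerns.

Rosenbaum (2001, 2002) developed prediction sets for the number of successes attributable to treatment, including displacements across a specified quantile, for treatments that do no harm. Rigdon and Hudgens (2015) removed that assumption in unstratified experiments. Wilson (2026) removed it for pairs and showed that a single pattern of counterfactual outcomes is hardest to reject. Zhang (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) give other exact results for one binary outcome. Bands for quantiles of individual effects, such as those of Du and Li (2026), concern a different target.

For all cutpoints together, the exact distribution under complete randomization is that of the two-sample Smirnov statistic (Gnedenko and Korolyuk, 1951). Under pair randomization it depends on how the unobserved responses interlace. The best finite-sample tool we know for that case is Bretagnolle's (1981) inequality for independent, non-identically distributed observations, with Massart's (1990) constant; see Shorack and Wellner (1986, Ch. 25) and Périer et al. (2026). It gives a 95% band of half-width $3.06\sqrt S$.

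This note asks whether Wilson's hardest pattern has a counterpart that serves all cutpoints together. Our contributions are:

1. **The hardest pairing.** Among all ways to pair $2S$ ranks, pairing $j$ with $S+j$ maximizes the probability that the prediction error reaches $t$, whenever $t^2\ge5(S+2)$. For large $S$ the conclusion is false at $t\approx1.7\sqrt S$.
2. **An exact simultaneous band.** The maximum probability is a finite sum of Binomial probabilities. It also gives the exact worst-case size of the one-sided Smirnov test for exchangeable pairs.
3. **A sensitivity analysis.** Wilson's bounds on the point estimate, widened by an explicit amount, cover the attributable effects at all cutpoints. For $\Gamma>1$ the amount is asymptotically the smallest possible.

§2 defines the prediction error and §3 expresses it through a random walk. §4 proves the main theorem, §5 constructs the bands, and §6 allows hidden bias. §7 records what remains open.

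## 2. Setting, target, and the prediction error

Unit $i\in\{1,2\}$ of pair $s\in\{1,\dots,S\}$ has fixed real potential outcomes $r_{Tsi}$ and $r_{Csi}$. Its treatment indicator is $Z_{si}$, with $Z_{s1}+Z_{s2}=1$, and its observed response is $R_{si}$. Pairs are assigned independently, and
$$\frac1{\Gamma+1}\le\Pr\{Z_{s1}=1\}\le\frac\Gamma{\Gamma+1}\tag{1}$$
for some $\Gamma\ge1$ (Rosenbaum, 1987). An experiment has $\Gamma=1$.

At cutpoint $y$, a response above $y$ is a success. Let $s_T(y)$ and $s_C(y)$ count the observed treated and control successes, and put $f_C(y)=S-s_C(y)$. The attributable effect and its point estimate are
$$A_1(y)=\sum_{s,i}Z_{si}\big(1\{r_{Tsi}>y\}-1\{r_{Csi}>y\}\big),\qquad \hat A(y)=s_T(y)-s_C(y).$$
The treated potential outcomes cancel from the prediction error:
$$\Delta(y):=A_1(y)-\hat A(y)=\sum_{s,i}(2Z_{si}-1)\,1\{r_{Csi}\le y\}.\tag{2}$$

Rank the units by $r_C$, breaking ties by a fixed rule. The design induces a *pairing* of the ranks $1,\dots,2S$, which is fixed but unknown. Let $V_k$ be the number of treated units minus the number of controls among the $k$ lowest ranks. Then $\Delta(y)=V_k$, where $k$ is the number of units with $r_C\le y$. Hence
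$$\sup_y\Delta(y)\le\max_{0\le k\le 2S}V_k,$$
with equality when there are no ties. Call the pairing of $j$ with $S+j$, for $j=1,\dots,S$, *antipodal*.

**Example.** In a hypothetical experiment with $S=1000$ pairs, an analyst scans all cutpoints. She reports one with $s_T=600$ and $s_C=480$, so that $\hat A=120$. Had the cutpoint been fixed in advance, Wilson's 95% interval would have half-width about 61. We want an interval that allows for the scan.

## 3. Pairings and random walks

Give a pair with ranks $i<i'$ the sign $+1$ if rank $i$ is treated, and $-1$ otherwise. Then $V_k$ is the sum of the signs of the pairs with $i\le k<i'$.

For a boundary $b_0,\dots,b_{2S}$, a *crossing* is the event that $V_k\ge b_k$ for some $k$. This event is increasing in the signs. Under (1) it is therefore most likely when every sign is $+1$ with probability $\Gamma/(\Gamma+1)$. We give the signs this distribution for the rest of the section.

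**Lemma 1 (Removing a nested pair).** *Let $i_1<i_2<i_3<i_4$. Replacing the pairs $(i_1,i_4),(i_2,i_3)$ by $(i_1,i_3),(i_2,i_4)$ does not decrease the probability of a crossing.*

*Proof.* Condition on all other signs, and call the two remaining signs $\varepsilon,\varepsilon'$. Outside $[i_1,i_4)$ the two paths agree, so we may assume there is no crossing there. For some thresholds $h_1,h_2,h_3$, the old and new crossing events are
$$\{\varepsilon\ge h_1\}\cup\{\varepsilon+\varepsilon'\ge h_2\}\cup\{\varepsilon\ge h_3\},\qquad \{\varepsilon\ge h_1\}\cup\{\varepsilon+\varepsilon'\ge h_2\}\cup\{\varepsilon'\ge h_3\}.$$
If $h_1\le h_3$, the first is contained in the second. If $h_3<h_1$, the same is true after exchanging $\varepsilon$ and $\varepsilon'$ in the first, which preserves its probability. ∎

Each replacement decreases $\sum(i'-i)^2$, so finitely many replacements remove all nesting. Describe a pairing without nesting by a word of length $2S$, writing O at the lower rank of each pair and C at the upper rank. The $j$th O is paired with the $j$th C. Let $\varepsilon_j$ be the sign of that pair, and put $W_j=\varepsilon_1+\dots+\varepsilon_j$. If the first $k$ letters contain $o$ O's and $c$ C's, then
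$$V_k=W_o-W_c,\qquad k=o+c.\tag{3}$$
We call $(c,o]$ the *window* at rank $k$. Allowing every window gives a first bound.

**Proposition 1 (A bound for every boundary).** *Under (1), for every pairing,*
$$\Pr\{V_k\ge b_k\text{ for some }k\}\le\Pr\{W_o-W_c\ge b_{c+o}\text{ for some }0\le c\le o\le S\}.$$
*For $\Gamma=1$ and any integer $t\geq1$, it follows that $\Pr\{\max_kV_k\ge t\}\le4\Pr\{W_S\ge t\}$.*

*Proof.* The first claim follows from Lemma 1 and (3). For the second, the process $W_o-\min_{c\le o}W_c$ is a simple walk that stays put when it tries to step below zero. It has the law of the process $|W_o+\frac12|-\frac12$, which can reach $t$ only if $|W_o|$ does. Now apply Lévy's maximal inequality. ∎

The antipodal word is $\mathrm O^S\mathrm C^S$. For $\Gamma=1$, its probability of reaching $t$ is
$$Q_S(t):=\Pr\Big\{\max_{0\le j\le S}\max(W_j,\;W_S-W_j)\ge t\Big\}.\tag{4}$$

## 4. The hardest pairing

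Throughout this section $\Gamma=1$ and the boundary is a constant integer $t\ge1$. We move toward the antipodal word by exchanging adjacent letters. Unlike the replacement in Lemma 1, an exchange can lower the crossing probability, so we must compare its gain with its loss.

We use three standard tools.

* **Daykin's (1977) inequality.** For finite $\mathcal A,\mathcal B\subset\mathbb Z^d$, we have $|\mathcal A||\mathcal B|\le|\mathcal A\vee\mathcal B||\mathcal A\wedge\mathcal B|$. The sets on the right consist of the coordinatewise maxima and minima of one element from each set.
* **Harris's (1960) inequality.** Two nonincreasing functions of independent signs have nonnegative covariance.
* **Repeated reflection** (Feller, 1968). Let $B_m(z)$ count the $m$-step $\pm1$ walks from $0$ to $z$. For positive integers $h,h'$ and $-h'<z<h$, the number of these walks that stay strictly between $-h'$ and $h$ is
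$$\sum_{k\in\mathbb Z}\big[B_m(z+2k(h+h'))-B_m(2h-z+2k(h+h'))\big].\tag{5}$$

The pointwise maximum and minimum of two $\pm1$ walks are again $\pm1$ walks, provided the starting points have the same parity. This will hold in every use of Daykin's inequality below.

The gain and the loss are values of one counting function. Fix integers $m,n,a\ge0$, a set $J\subset\{0,\dots,m\}\times\{0,\dots,n\}$, and a set $K$ of index pairs $0\le j'\le j\le n$. Let $g(x)$ count the pairs $(X,Y)$, where $X$ is an $m$-step walk from $0$ to $x$ and $Y$ is an $n$-step walk from $0$, such that
$$\begin{aligned}&\text{(C1)}\quad X_i\le X_m+a&&\text{for all }i,\\ &\text{(C2)}\quad Y_j\le X_i&&\text{for }(i,j)\in J,\\ &\text{(C3)}\quad Y_j-Y_{j'}\le t-1&&\text{for }(j',j)\in K.\end{aligned}$$

**Lemma 2 (One exchange).** *Suppose a word begins $\mathrm O^o\mathrm C^{c+1}\mathrm O$, and exchange the last two of these letters. The resulting increase in crossing probability is a nonnegative combination of terms $g(t-2)-g(t)$. Each $g$ has the form above, with $m=o-c-1$ and $n=S-o-1$.*

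*Proof.* Use the same signs for both words. Put
$$X_i=W_{c+1+i}-W_{c+1},\qquad Y_j=W_{o+1+j}-W_{o+1}.$$
Only the value at rank $k=o+c+1$ changes, from $X_m$ to $\varepsilon_{c+1}+X_m+\varepsilon_{o+1}$. Its neighbors are $V_{k-1}=\varepsilon_{c+1}+X_m$ and $V_{k+1}=X_m+\varepsilon_{o+1}$.

Let $G$ be the event that $V$ is at most $t-1$ at all ranks other than $k$. Off $G$, both words cross. On $G$, the old word crosses exactly when
$$\varepsilon_{c+1}=\varepsilon_{o+1}=-1,\qquad X_m=t,$$
and the new word crosses exactly when
$$\varepsilon_{c+1}=\varepsilon_{o+1}=+1,\qquad X_m=t-2.$$
In both cases $V_{k-1}=V_{k+1}=t-1$. Using this identity, $G$ imposes the following conditions.

* The windows $(0,o']$ with $o'\le c$, and $(c',o]$ with $c'\le c$, require $W_c\le W_j\le t-1$ for all $j\le c$. In particular $a:=-W_c\ge0$.
* The windows $(0,c+1+i]$ require $W_c+\varepsilon_{c+1}+X_i\le t-1$, which is (C1).
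* A later window $(c+1+i,\,o+1+j]$ with $0\le i\le m$ requires $X_m-X_i+\varepsilon_{o+1}+Y_j\le t-1$, which is (C2).
* A later window $(o+1+j',\,o+1+j]$ requires (C3).

The sets $J$ and $K$ depend only on the word. Each $(\varepsilon_1,\dots,\varepsilon_c)$ satisfying the first condition therefore contributes $2^{-S}[g(t-2)-g(t)]$. ∎

The next lemma lets us replace this one-step comparison by a comparison over a long distance. Its shifting device is familiar from discrete Prékopa–Leindler inequalities (Klartag and Lehec, 2019).

**Lemma 3 (Log-concavity).** *If $x'\le x-2$ and both have the parity of $m$, then*
$$g(x')g(x)\le g(x'+2)g(x-2).$$
*Consequently, if $g(x')\ge g(t)>0$ for some $x'<t$, then $g(t-2)\ge g(t)$.*

*Proof.* Each of (C1)–(C3) bounds a difference of two coordinates. Such bounds are preserved by a common shift and by coordinatewise maxima and minima.

Let $\mathcal A$ contain the pairs counted by $g(x)$, with both walks shifted down by 2. Let $\mathcal B$ contain those counted by $g(x')$. Maxima start at $0$ and have $X_m=x-2$. Minima start at $-2$ and have $X_m=x'$. Daykin's inequality gives the first claim.

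For the second, take the largest $x'<t$ with $g(x')\ge g(t)$. If $x'<t-2$, then $g(t)^2\le g(x'+2)g(t-2)<g(t)^2$, a contradiction. ∎

Let $g_Y(x)$ count the walks $X$ from $0$ to $x$ satisfying (C1) and (C2) for a given $Y$. Let $\ell=\ell(Y)$ be the least even integer with $\ell\ge\max_jY_j$. Let $N(x)$ count the $m$-step walks from $0$ to $x$ that stay in $[0,x]$. The following comparison, in the manner of Holley (1974), removes the unknown shape of the word.

**Lemma 4 (Comparison with a strip).** *If $x'<x$, $g_Y(x)>0$ and $N(x'-\ell)>0$, then $N(x-\ell)>0$ and*
$$\frac{g_Y(x')}{g_Y(x)}\ge\frac{N(x'-\ell)}{N(x-\ell)}.$$

*Proof.* Write $z=x-\ell$ and $z'=x'-\ell$. Let $N_a(z)$ count the $m$-step walks from $0$ to $z$ within $[0,z+a]$.

First take $\mathcal A$ to be the walks counted by $g_Y(x)$, and $\mathcal B$ the walks from $\ell$ to $x'$ within $[\ell,x'+a]$. Their minima run from $0$ to $x'$ and satisfy (C1). They also satisfy (C2), because $\ell\ge\max Y$. Their maxima run from $\ell$ to $x$ within $[\ell,x+a]$. Thus
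$$g_Y(x)N_a(z')\le g_Y(x')N_a(z).$$

Next take the walks from $-z$ to $0$ within $[-z,a]$, and those from $-z'$ to $0$ within $[-z',0]$. Their maxima run from $-z'$ to $0$ within $[-z',a]$. Their minima run from $-z$ to $0$ within $[-z,0]$. Thus
$$N_a(z)N(z')\le N_a(z')N(z).$$
Since $N_a(z')\ge N(z')>0$, the two inequalities give both claims. ∎

**Lemma 5 (The strip ratio).** *Put $L=m+3$. Suppose $x$ and $x'$ have the parity of $m$, with $x\le m$, $x-x'\ge\sqrt L/2$ and $x'+2>\sqrt L$. Then $N(x)$ and $N(x')$ are positive, and*
$$\frac{N(x')}{N(x)}\ge\frac{12}7\left(\frac{x'+2}{\sqrt L}-1\right).$$

*Proof.* Put $M=m+2$, $w=x+2$ and $w'=x'+2$. Apply (5) with barriers $-1$ and $x+1$, and use the identity
$$B_m(z-2)-2B_m(z)+B_m(z+2)=\frac{z^2-M}{M(M-1)}B_M(z).$$
This gives
$$N(x)=\frac1{M(M-1)}\sum_{j=1,3,5,\dots}(j^2w^2-M)B_M(jw).\tag{6}$$
For $\sqrt M<w\le M$, all terms are nonnegative and the first is positive.

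In that range, the ratio of the $j$th term to the first is nonincreasing in $w$. Indeed, $(j^2w^2-M)/(w^2-M)$ is nonincreasing. So is $B_M(jw)/B_M(w)$, because the ratios $B_M(z+2)/B_M(z)=(M-z)/(M+z+2)$ are below one and decrease for $0\le z\le M$. Therefore
$$\frac{N(x')}{N(x)}\ge\frac{w'^2-M}{w^2-M}\cdot\frac{B_M(w')}{B_M(w)}.$$
The first factor decreases when $M$ is replaced by $L$. The second factor is
$$\prod_{z=w',\,w'+2,\,\dots,\,w-2}\frac{L+(z+1)}{L-(z+1)}\ge\exp\Big(\sum_z\frac{2(z+1)}L\Big)=\exp\Big(\frac{w^2-w'^2}{2L}\Big).$$

Put $u=w/\sqrt L$ and $v=w'/\sqrt L$, so that $1<v\le u-\frac12$. The function $(v+1)e^{-v^2/2}$ decreases for $v\ge1$. Hence
$$\frac{N(x')}{N(x)}\ge(v-1)\frac{(v+1)e^{-v^2/2}}{(u^2-1)e^{-u^2/2}}\ge(v-1)\frac{(u+\frac12)e^{u/2-1/8}}{u^2-1}.$$
With $p=u+\frac12$, it remains to show that $e^{p/2-3/8}\ge\frac{12}7\big(p-1-\frac3{4p}\big)$.

The tangent to the left side at height $11/3$ gives
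$$e^{p/2-3/8}\ge\tfrac{11}6p+\tfrac{11}3\big(\tfrac58-\log\tfrac{11}3\big)>\tfrac{11}6p-2.48.$$
This line exceeds the right side by
$$\frac{5p}{42}+\frac9{7p}-\Big(2.48-\frac{12}7\Big)\ge2\sqrt{\frac{45}{294}}-0.766>0.\qquad∎$$

**Theorem 1 (Worst-case pairing).** *Let $\Gamma=1$, and let $t$ be a positive integer with $t^2\ge5(S+2)$. For all potential outcomes,*
$$\Pr\Big\{\sup_y\big(A_1(y)-\hat A(y)\big)\ge t\Big\}\le Q_S(t).$$
*The same bound holds for $\hat A-A_1$. Equality holds when the responses under control are distinct and their pairing is antipodal.*

In practice, one random-walk calculation thus replaces a search over $(2S-1)(2S-3)\cdots1$ pairings.

*Proof.* By Lemma 1 we may assume there is no nesting. Every word other than $\mathrm O^S\mathrm C^S$ begins as in Lemma 2. The exchange moves an O to the left, so repeating it leads to $\mathrm O^S\mathrm C^S$. It therefore suffices to prove $g(t-2)\ge g(t)$ whenever $m+n\le S-2$.

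Assume $g(t)>0$, so that $t\le m$ and $t$ has the parity of $m$. Put $L=m+3$ and $x'=t-2\lceil\sqrt L/4\rceil$. For every $Y$,
$$g_Y(x')\ge\frac{12}7\,g_Y(t)\left(\frac{x'+2-\ell(Y)}{\sqrt L}-1\right).$$
This is trivial when the right side is nonpositive, and otherwise follows from Lemmas 4 and 5.

Give $Y$ the uniform distribution on $n$-step walks. Both $g_Y(t)1\{\text{(C3)}\}$ and $-\ell(Y)$ are nonincreasing in the steps of $Y$. Summing over the $Y$ that satisfy (C3), Harris's inequality gives
$$g(x')\ge\frac{12}7\,g(t)\left(\frac{x'+2-E\ell}{\sqrt L}-1\right)\ge\frac{12}7\,g(t)\left(\frac{t-E\ell}{\sqrt L}-\frac32\right).\tag{7}$$

Let $n'=2\lceil n/2\rceil$. For $j\ge1$, the reflection principle gives
$$\Pr\{\ell\ge2j\}=\Pr\{Y_n\ge2j-1\}+\Pr\{Y_n\ge2j\}=\Pr\{|W_{n'}|\ge2j\}.$$
Thus $E\ell=n'\binom{n'}{n'/2}2^{-n'}\le\sqrt{2n'/\pi}$. Also $L+n'\le S+2$. By Cauchy–Schwarz,
$$\frac{25}{12}\sqrt L+E\ell\le\sqrt{\frac{625}{144}+\frac2\pi}\,\sqrt{L+n'}\le\sqrt{5(S+2)}\le t.$$
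The last bracket in (7) is therefore at least $7/12$, and $g(x')\ge g(t)$. Lemma 3 gives $g(t-2)\ge g(t)$.

Reversing all signs gives the bound for $\hat A-A_1$. The equality case is (4). ∎

The restriction on $t$ has the correct order.

**Proposition 2 (Failure at smaller thresholds).** *For all sufficiently large $S$, and every $t$ with the parity of $S$ and $1\le t\le1.7\sqrt S$, the antipodal pairing is not the worst case.*

*Proof.* Apply Lemma 2 to $\mathrm O^{S-1}\mathrm{CO}\,\mathrm C^{S-1}$. Here $m=S-2$, $n=a=0$ and $g=N$. This word has crossing probability
$$Q_S(t)+2^{-S}[N(t)-N(t-2)].$$
By (6), the local central limit theorem and dominated convergence, if $x/\sqrt S\to u>0$ along integers with the parity of $S$, then
$$\sqrt{\pi/2}\;S^{3/2}2^{-S}N(x)\to F(u):=\sum_{j=1,3,\dots}(j^2u^2-1)e^{-j^2u^2/2}.$$
Now $F(1.70)<0.4457<0.4462<F(1.73)$. For $1\le x\le m$ of the right parity, $N(x)$ is positive, and it is log-concave by Lemma 3. For large $S$ it is therefore strictly increasing up to $1.7\sqrt S$. The cases $t=1,2$ follow from $N(-1)=N(0)=0$. ∎

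## 5. Prediction bands in closed form

Write $p(z)=\Pr\{W_S=z\}$ for the symmetric walk, and let $\bar\Phi$ be the standard Gaussian upper tail.

**Proposition 3 (The worst-case probability).** *For integer $t\ge1$,*
$$Q_S(t)=\Pr\{W_S\ge t\}+\sum_{d>t}\Big[\sum_{j=1,3,\dots}\big(2p(jd)-p(jd+2t)\big)-\sum_{j=3,5,\dots}p(jd-2t)\Big].\tag{8}$$
*If $t/\sqrt S\to x>0$, then*
$$Q_S(t)\to\Psi(x):=\sum_{j=1,3,\dots}\frac{8\,\bar\Phi(jx)}{j(4-j^2)}=\frac83\bar\Phi(x)-\frac8{15}\bar\Phi(3x)-\frac8{105}\bar\Phi(5x)-\cdots.\tag{9}$$

*Proof.* Suppose $W_S=z<t$. The event in (4) fails exactly when the walk stays strictly between $z-t$ and $t$. Apply (5) to this strip, whose width is $d=2t-z$. Subtracting the result from $p(z)$ and summing over $z<t$ gives (8).

By Donsker's theorem, the limit is the corresponding Brownian probability. The same reflections express it as (8), with a Gaussian density in place of $p$ and an integral over $d>x$. On integrating, the coefficient of $\bar\Phi(x)$ is $1+2-\frac13$. For odd $j\ge3$, the coefficient of $\bar\Phi(jx)$ is $\frac2j-\frac1{j-2}-\frac1{j+2}$. ∎

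**The band.** Let $t$ be the least positive integer with $t^2\ge5(S+2)$ and $Q_S(t)\le\alpha/2$. By Theorem 1, with probability at least $1-\alpha$,
$$|A_1(y)-\hat A(y)|\le t-1\quad\text{for all }y.\tag{10}$$
Splitting $\alpha$ between the two sides loses little. By Harris's inequality, an upper crossing and a lower crossing are negatively correlated. The largest possible two-sided error probability therefore lies between $2Q_S(t)-Q_S(t)^2$ and $2Q_S(t)$.

In large samples the restriction on $t$ is inactive when $\alpha/2<\Psi(\sqrt5)\approx0.034$. This includes two-sided 95% bands. Proposition 1 supplies a valid bound at every level.

**Example, continued.** Formula (8) gives $Q_{1000}(74)\approx0.0257$ and $Q_{1000}(75)\approx0.0236$. The 95% band has half-width 74, so the analyst may report $A_1\in[46,194]$ at her selected cutpoint. A half-width of 73 would undercover for the antipodal pairing.

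**Comparison with other bands.** The control responses are independent, and their empirical distribution function differs from its expectation by $-\Delta(y)/(2S)$. Bretagnolle's inequality therefore bounds the two-sided error probability by $2e\cdot e^{-t^2/(2S)}$. The table gives large-sample half-widths at 95% coverage.

| Method | Half-width divided by $\sqrt S$ |
|---|---|
| Wilson, at one prespecified median cutpoint | 1.96 |
| **Theorem 1, all cutpoints** | **2.35** |
| Proposition 1, all cutpoints | 2.50 |
| Massart's bound, if the controls were i.i.d. | 2.72 |
| Bretagnolle's bound | 3.06 |

Smirnov's value for complete randomization, 1.92, is unsafe for pairs. Under the antipodal pairing its error on each side tends to about 0.073, against a nominal 0.025.

**The role of monotonicity.** Equation (2) does not involve $r_T$. The worst case is thus attained even when the treatment has no effect, and assuming $r_T\ge r_C$ cannot lower the constant in (10).

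**Inference for $A_0$ and the ATE.** Let $A_0(y)$ be the net effect among the controls. The error $A_0(y)-\hat A(y)$ is (2) with $r_T$ in place of $r_C$, so Theorem 1 applies to it. Choose $t$ as above with $Q_S(t)\le\alpha/4$. The Bonferroni argument of Rigdon and Hudgens (2015) shows that $(\hat A(y)\pm(t-1))/S$ covers the average effects $(A_1(y)+A_0(y))/(2S)$ at all cutpoints with probability at least $1-\alpha$. We do not claim this last band is sharp.

**Smirnov's test for paired data.** Let $(U_s,U_s')$ be independent pairs, each exchangeable, and let $\hat F,\hat F'$ be the two empirical distribution functions. Conditioning on the unordered pairs gives, for $t$ as in Theorem 1,
$$\Pr\{\sup_y(\hat F(y)-\hat F'(y))\ge t/S\}\le Q_S(t).$$
Equality holds when $U_s$ is uniform on $[0,1)$ and $U_s'=U_s+\frac12\bmod1$, because the pairing is then antipodal almost surely.

## 6. Sensitivity analysis

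Now assume (1). Put $\theta=(\Gamma-1)/(\Gamma+1)$, and let $W$ step up with probability $\Gamma/(\Gamma+1)$. Define
$$T=\max_{0\le c\le o\le S}\big[W_o-W_c-\theta\min(c+o,\,2S-c-o)\big].$$
The law of $T$ depends only on $S$ and $\Gamma$. For $0<\alpha<1$, let $q$ be the least number with $\Pr\{T>q\}\le\alpha$, and put $\kappa=(\Gamma+1)q/2$.

**Theorem 2 (Bands under hidden bias).** *Under (1), each of the following holds for all $y$ simultaneously with probability at least $1-\alpha$:*
$$A_1(y)\le\hat A(y)+\min\Big\{(\Gamma-1)f_C(y)+\kappa,\ \frac{(\Gamma-1)s_C(y)+\kappa}\Gamma\Big\},\tag{11}$$
$$A_1(y)\ge\hat A(y)-\min\Big\{(\Gamma-1)s_C(y)+\kappa,\ \frac{(\Gamma-1)f_C(y)+\kappa}\Gamma\Big\}.\tag{12}$$
*Let $\kappa^\star$ be the smallest constant that can replace $\kappa$ in either guarantee for all potential outcomes and all assignment probabilities satisfying (1). For fixed $\Gamma>1$, as $S\to\infty$,*
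$$\kappa\sim\kappa^\star\sim\Psi^{-1}(\alpha)\sqrt{\Gamma S}.$$

Setting $\kappa=0$ recovers Wilson's sensitivity bounds on the Hodges–Lehmann estimate. The constant $\kappa$ accounts for both random assignment and the choice of cutpoint.

*Proof.* By Proposition 1, with probability at least $1-\alpha$,
$$V_k\le q+\theta\min(k,2S-k)\quad\text{for all }k.$$
At cutpoint $y$ we have $V_k=\Delta(y)$, $k=2f_C(y)+\Delta(y)$ and $2S-k=2s_C(y)-\Delta(y)$. Solving the two linear inequalities for $\Delta(y)$ shows that they are equivalent to (11). The same argument for $-V$ gives (12).

For sharpness, put $\tilde W_j=W_j-\theta j$ and
$$T^\star=\max_j\max(\tilde W_j,\ \tilde W_S-\tilde W_j).$$
Take an antipodal population without ties, with the extreme assignment probabilities. There, (11) holds for all $y$ exactly when $T^\star\le q$, and reversing the probabilities gives the same statement for (12). So $2\kappa^\star/(\Gamma+1)$ lies between the $1-\alpha$ quantiles of $T^\star$ and $T$.

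The term indexed by $(c,o)$ in $T$ equals $\tilde W_o-\tilde W_c-2\theta\min(c,S-o)$. If $c\le S-o$, it is at most $\tilde W_o-W_c$. Otherwise it is at most $(\tilde W_S-\tilde W_c)-(W_S-W_o)$. Hence
$$T^\star\le T\le T^\star+\max(\zeta,\zeta'),\qquad\zeta=-\min_cW_c,\quad\zeta'=-\min_o(W_S-W_o).$$
By gambler's ruin, each of $\zeta$ and $\zeta'$ reaches $j$ with probability at most $\Gamma^{-j}$. Thus $T-T^\star$ is bounded in probability.

The steps have variance $4\Gamma/(\Gamma+1)^2$. By Donsker's theorem, $(\Gamma+1)T^\star/(2\sqrt{\Gamma S})$ converges in law to a variable with upper tail $\Psi$, and the same then holds for $T$. This limit has no atoms and has support $[0,\infty)$, so the quantiles converge. ∎

## 7. Discussion

In a paired experiment, protection against every choice of cutpoint has a known price. At 95% coverage the band is about 20% wider than the interval for one prespecified median cutpoint. No assumption about the treatment effects is needed.

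We have not located the exact threshold at which the antipodal pairing becomes hardest. Theorem 1 and Proposition 2 leave open the range from $1.7\sqrt S$ to about $2.24\sqrt S$. For $\Gamma>1$, validity holds in finite samples but sharpness is only asymptotic. Finally, a band of constant width is conservative at cutpoints where successes or failures are rare. Proposition 1 validates boundaries that narrow there, but we do not know their exact worst case.
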